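\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\Prob}{\mathsf P}
\DeclareMathOperator{\ME}{\mathsf E}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Xobs}{X^{\rm obs}}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\der}{\mathrm d}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\allowdisplaybreaks

\title{Limits of identifiability of multiple logistic regression:\\ Berkson error with known covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logistic regression with one regressor and normal Berkson error of known variance is identifiable as soon as the observed regressor takes two values. We show that this full-rank criterion fails for every number $d\ge2$ of regressors, even though the error covariance matrix $\tau^2\Sigma$ is known. The coefficients are unrestricted, and lengths and angles refer to coordinates in which $\Sigma=I$.

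A full-rank design of $d+1$ points identifies the coefficients for every $\tau$ if and only if its simplex has no obtuse dihedral angle. Otherwise it fails for all sufficiently small $\tau>0$. An obtuse triangle fails exactly when $0<\tau<\tau_*$, where $\tau_*$ is expressed through the Mills ratio. A bounded full-rank design of diameter $D$ and width $W$ identifies the coefficients if $\tau>\kappa(D^2+4W^2)/(8W)$, and the constant $\kappa\approx0.234$ is the best possible for each $d\ge2$. We also find all $\Sigma$ for which the two-level full factorial design identifies the coefficients for every $\tau$.

The main tool is a sharp bound on the third conditional central moment of a logistic variable observed with normal noise.
\end{abstract}

\noindent\textbf{Keywords:} Berkson model, multiple logistic regression, identifiability, nonobtuse simplex, Mills ratio

\noindent\textbf{MSC:} 62J12, 62K15

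\section{Introduction}

\paragraph{Statistical model}
In the $n$th trial, a vector $\Xobs_n\in\R^d$ and a binary response $Y_n$ are recorded. The response depends on the unobserved vector $X_n=\Xobs_n+U_n$:
\[
\Prob\bigl(Y_n=1\bigm|\Xobs_n,X_n\bigr)=\frac{\exp(\beta_0+\beta^\top X_n)}{1+\exp(\beta_0+\beta^\top X_n)}.
\]
The error $U_n\sim N(0,\tau^2\Sigma)$ is independent of $\Xobs_n$, and the trials are independent. The number $\tau\ge0$ and the positive definite matrix $\Sigma$ are \emph{known}. The parameter $(\beta_0,\beta)$ ranges over $\R^{d+1}$. The substitution $x\mapsto\Sigma^{-1/2}x$ makes $\Sigma=I$, and we assume this except in Section~\ref{sec:fact}.

The \emph{design} $S\subset\R^d$ is the set of values of $\Xobs_n$ if these are nonrandom (the functional model), and the support of their distribution if they are i.i.d.\ (the structural model). In both models the parameter is identifiable if and only if different parameter values give different functions $x\mapsto\Prob(Y_n=1\mid\Xobs_n=x)$ on $S$. We then call $S$ \emph{identifying}. An identifying design must have \emph{full rank}, that is, it must not lie in an affine hyperplane.

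\paragraph{Overview}
Full rank is sufficient when $\tau=0$. It is also sufficient in the Berkson probit model, where the error merely rescales the coefficients in a one-to-one way; see Burr \cite{Burr}. For the logistic model with $d=1$, Shklyar proved that it is sufficient for every known $\tau$ (\cite{Sh12} and \cite[Theorems 1 and 2]{Sh15}) and gave conditions for consistency of the maximum likelihood estimator \cite{Sh12}. K\"uchenhoff \cite{Kue} found a failure of identifiability with several regressors, but in the classical error model and without assuming the error covariance known. General background is in \cite{CRSC}.

We determine how far Shklyar's theorems for known variance extend to $d\ge2$. The direct extension is false: $d$ different parameter values can give the same distribution of the data even if $\Xobs_n$ gives zero probability to every hyperplane (Theorem~\ref{thm:curve}). The rank has to be replaced by metric conditions. These are conditions on angles for designs of $d+1$ points (Theorems~\ref{thm:tri} and~\ref{thm:simplex}), a sufficient condition on the width, with a sharp constant, for bounded designs (Theorem~\ref{thm:width}), and a condition on $\Sigma$ for the two-level factorial design (Theorem~\ref{thm:fact}).

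The dependence on $\tau$ is not monotone. The vertices of an obtuse simplex form an identifying design when there is no error and when the error is large, but not when the error is small and positive. Our examples for small $\tau$ use large coefficients and extreme probabilities. Theorem~\ref{thm:curve} needs neither.

The use of the third conditional central moment in this model comes from \cite{Sh15}, where its sign is found. We need its largest possible size. The bound in Appendix~\ref{app:key} is an analogue, for strongly log-concave densities, of an inequality of Bubeck and Eldan \cite[Lemma~2]{BE}. It is proved by the classical method of counting sign changes, in the form used in \cite{ENT,Eitan}.

\section{Quantiles of the smoothed logistic distribution}

Let $\Lambda$ and $Z$ be independent standard logistic and standard normal variables. Let $\varphi$ and $\Phi$ be the pdf and cdf of $Z$. In the notation of \cite{Sh15}, $L_0(x,\sigma^2)=\Prob(\Lambda+\sigma Z\le x)$ and
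\[
\Prob\bigl(Y_n=1\bigm|\Xobs_n=x\bigr)=L_0\bigl(\beta_0+\beta^\top x,\ \tau^2|\beta|^2\bigr).
\]
It is convenient to rescale the logistic summand instead of the normal one. For $a>0$, put
\[
G_a(y)=\Prob(a\Lambda+Z\le y)=L_0\bigl(y/a,\,a^{-2}\bigr).
\]
If $\tau>0$ and $\beta\ne0$, then the response probability equals $G_a(y(x))$, where
\begin{equation}\label{eq:ay}
a=\frac1{\tau|\beta|},\qquad y(x)=a\bigl(\beta_0+\beta^\top x\bigr).
\end{equation}
Thus the parameter values with $\beta\ne0$ correspond one-to-one to the pairs $(a,y)$ in which $a>0$ and $y$ is an affine function whose gradient has length $1/\tau$. On a full-rank design, a value with $\beta=0$ gives a constant probability that no other value gives. Such values can therefore be ignored.

The conditional density of $a\Lambda$ given $a\Lambda+Z=y$ is
\begin{equation}\label{eq:post}
f_{a,y}(t)\propto\frac{\e^{-t/a}}{(1+\e^{-t/a})^2}\,\e^{yt-t^2/2}.
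\end{equation}
Denote its mean by $m_a(y)$ and its variance by $v_a(y)$. The function $m_a$ is odd. Since \eqref{eq:post} is an exponential family in $y$, we have $m_a'=v_a$, and $v_a'$ is the third central moment.

We compare \eqref{eq:post} with the truncated normal density $f_y(t)\propto\mathbf 1_{\{t>0\}}\e^{yt-t^2/2}$. Its mean, variance, and third central moment are
\[
m(y)=y+\frac{\varphi(y)}{\Phi(y)},\qquad v(y)=m'(y),\qquad v'(y).
\]
Sampford's inequalities for the Mills ratio \cite{Sampford} state that $0<v<1$ and $v'>0$. As $y\to+\infty$, we have $v\to1$ and $v'\to0$. As $y\to-\infty$, the distribution $f_y$ dilated by $|y|$ tends, with all moments, to the standard exponential distribution. So $m\sim|y|^{-1}$, $v\sim|y|^{-2}$, and $v'\sim2|y|^{-3}$. Hence $v$ is an increasing bijection $\R\to(0,1)$, and we can define
\begin{equation}\label{eq:const}
\rho=\max_{y\in\R}\frac{v'(y)}{v(y)},\qquad \kappa=\frac{2\rho}{3\sqrt3}.
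\end{equation}
Numerically, $\rho\approx0.607$ and $\kappa\approx0.234$. The proofs do not use these values.

\begin{lemma}\label{lem:m}
\begin{enumerate}
\item[\rm1)] For every $y$, $m_a(a^{-1}+y)\to m(y)$ as $a\to0$.
\item[\rm2)] For every $a>0$, $v_a(y)=v(\omega_a(y))$, where $|\omega_a'|<1$. In particular, $|v_a'|\le\rho v_a$.
\item[\rm3)] For $p\in(0,1)$, the quantile $y(a)=G_a^{-1}(p)$ satisfies
\[
a\,y'(a)=m_a\bigl(y(a)\bigr),\qquad \lim_{a\to\infty}\frac{y(a)}a=\ln\frac p{1-p}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
1) The density $f_{a,\,a^{-1}+y}$ is proportional to $(1+\e^{-t/a})^{-2}\e^{yt-t^2/2}$. The first factor is at most $1$ and tends to $\mathbf 1_{\{t>0\}}$ for $t\ne0$. Apply dominated convergence.

2) The density \eqref{eq:post} satisfies the assumptions of Lemma~\ref{lem:key} in Appendix~\ref{app:key}, with $V(t)=2\ln\cosh(t/(2a))-yt+\mathrm{const}$. Hence $\omega_a=v^{-1}\circ v_a$ is well defined, and $|\omega_a'|=|v_a'|/v'(\omega_a)<1$.

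3) From $G_a(y)=\ME\Phi(y-a\Lambda)$ we get
\[
a\,\partial_aG_a(y)=-\ME\bigl[a\Lambda\,\varphi(y-a\Lambda)\bigr]=-m_a(y)G_a'(y),
\]
and the differential equation follows by implicit differentiation. The limit holds because $y(a)/a$ is the $p$-quantile of $\Lambda+Z/a$.
\end{proof}

Suppose that two different parameter values $(a_1,y_1)$ and $(a_2,y_2)$ give the same probabilities on a full-rank design $S$. Then $a_1\ne a_2$, since otherwise $y_1=y_2$ on $S$ and hence everywhere. We may assume that $a_1<a_2$, and then
\begin{equation}\label{eq:F}
y_2(x)=F\bigl(y_1(x)\bigr)\quad\text{for } x\in S,\qquad\text{where } F=G_{a_2}^{-1}\circ G_{a_1}.
\end{equation}

\begin{lemma}\label{lem:F}
For $0<a_1<a_2$, the function $F$ in \eqref{eq:F} is odd, and
\[
F'>1,\qquad |F''|\le\rho F'(F'-1),\qquad \sign F''(y)=\sign y .
\]
\end{lemma}

\begin{proof}
Oddness follows from the symmetry of $\Lambda$ and $Z$. Let $F_a=G_a^{-1}\circ G_{a_1}$, so that $F_{a_1}(y)=y$. By Lemma~\ref{lem:m}, $a\,\partial_aF_a=m_a(F_a)$. Differentiation in $y$ gives $a\,\partial_a\ln F_a'=v_a(F_a)>0$, and so $F'>1$. A second differentiation gives
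\[
\Bigl|a\,\partial_a\frac{F_a''}{F_a'}\Bigr|=\bigl|v_a'(F_a)\bigr|F_a'\le\rho\,v_a(F_a)F_a'=\rho\,a\,\partial_aF_a'.
\]
Divide by $a$ and integrate from $a_1$ to $a_2$ to obtain the bound on $F''$.

The last assertion is \cite[Lemma~3]{Sh15}. It states that the function $\eta(\xi)$ defined by $L_0(\eta,\sigma_1^2)=L_0(\xi,\sigma_2^2)$ satisfies $\sign\eta''(\xi)=\sign(\sigma_2^2-\sigma_1^2)\sign\xi$. Here $\xi=y/a_1$, $\eta=F(y)/a_2$, $\sigma_1=1/a_2$, and $\sigma_2=1/a_1$.
\end{proof}

\section{Nonidentifiability when the design has full rank}

\begin{thm}\label{thm:curve}
Let $d\ge2$ and $\tau>0$. Take any $d$ parameter values $(\beta_0^{(j)},\beta^{(j)})$ whose slopes $\beta^{(j)}$ are linearly independent and have distinct lengths. There is a compactly supported distribution of $\Xobs_1$ that gives zero probability to every affine hyperplane and for which all $d$ values yield the same distribution of $(\Xobs_1,Y_1)$.
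\end{thm}

\begin{proof}
Let $\mu(\cdot,s)$ be the inverse of $L_0(\cdot,s)$, and put $s_j=\tau^2|\beta^{(j)}|^2$. For $p\in(0,1)$, define $x(p)$ by the nonsingular linear system
\[
\beta_0^{(j)}+\beta^{(j)\top}x(p)=\mu(p,s_j),\qquad j=1,\dots,d.
\]
Each of the $d$ parameter values gives the probability $p$ at the point $x(p)$. Let $\Xobs_1=x(P)$, where $P$ is uniform on $[1/4,3/4]$.

The point $x(p)$ lies in a given hyperplane if and only if a certain nontrivial linear combination of $1,\mu(p,s_1),\dots,\mu(p,s_d)$ vanishes. This combination is real analytic on $(0,1)$, and it is not identically zero by Lemma~\ref{lem:indep} in Appendix~\ref{app:indep}. Hence it has finitely many zeros in $[1/4,3/4]$.
\end{proof}

\section{Identifiability when the design has $d+1$ points}

Let $S=\{x_0,\dots,x_d\}$ have full rank. For $z\in\R^{d+1}$, denote by $\nabla z$ the gradient of the affine function that equals $z_i$ at $x_i$. For $y\in\R^{d+1}$, put
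\[
I(a,y)=\bigl\langle\nabla y,\nabla m_a(y)\bigr\rangle,
\]
where $m_a$ is applied to each coordinate.

\begin{lemma}\label{lem:crit}
Let $\tau>0$. If $I(a,y)>0$ for all $a>0$ and all $y$ with $|\nabla y|=1/\tau$, then $S$ is identifying. If $I(a,y)<0$ for one such pair, then $S$ is not identifying.
\end{lemma}

\begin{proof}
Fix probabilities $p_0,\dots,p_d\in(0,1)$, not all equal. Put $y_i(a)=G_a^{-1}(p_i)$ and $J(a)=|\nabla y(a)|^2$. By \eqref{eq:ay}, the parameter values that give these probabilities correspond one-to-one to the roots of $J(a)=\tau^{-2}$. By Lemma~\ref{lem:m},
\[
aJ'(a)=2I\bigl(a,y(a)\bigr),\qquad \lim_{a\to\infty}J(a)=\infty.
\]
Under the first assumption, $J'>0$ at every root, so there is at most one root. Under the second, take $p_i=G_a(y_i)$. Then $J'<0$ at a root, so there is another root to the right of it.
\end{proof}

For $c\in\R$ and $\delta_1,\delta_2>0$, define
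\[
K(c,\delta_1,\delta_2)=\frac{\int_0^1v(c+t\delta_2)\,\der t}{\int_0^1v(c-t\delta_1)\,\der t}
=\frac{\delta_1}{\delta_2}\cdot\frac{m(c+\delta_2)-m(c)}{m(c)-m(c-\delta_1)} .
\]
Consider a triangle with an obtuse angle $\pi-\gamma$, $0<\gamma<\pi/2$, between sides of lengths $l_1$ and $l_2$. Let $\tau_*$ be the supremum of those $\tau>0$ for which
\begin{equation}\label{eq:thr}
K\Bigl(c,\ \frac{l_i\cos\psi}{\tau},\ \frac{l_j\cos(\psi+\gamma)}{\tau}\Bigr)>\frac{\tan(\psi+\gamma)}{\tan\psi}
\end{equation}
for some $c\in\R$, some $\psi\in(0,\pi/2-\gamma)$, and $(i,j)=(1,2)$ or $(2,1)$.

The function $K$ is continuous and increases in $\delta_1$ and $\delta_2$. So these $\tau$ form exactly the open interval $(0,\tau_*)$. Moreover,
\[
\frac{v(c)\,\delta_1}{m(c)}\le K(c,\delta_1,\delta_2)\le\e^{\rho(\delta_1+\delta_2)},
\]
and the right-hand side of \eqref{eq:thr} is at least $\e^{2\gamma}$ because $(\ln\tan)'\ge2$. Hence $0<\tau_*<\infty$.

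\begin{thm}\label{thm:tri}
Let $d=2$, and let $S$ be the vertex set of an obtuse triangle. Then $S$ is identifying if and only if $\tau=0$ or $\tau\ge\tau_*$.
\end{thm}

\begin{proof}
The case $\tau=0$ is ordinary logistic regression, so let $\tau>0$.

1) \textit{The sign of $I$.} Let $|\nabla y|=1/\tau$, and suppose that the coordinates of $y$ are distinct. Number the vertices so that $y_0<y_1<y_2$, and choose orthonormal axes in which $\nabla y=(1/\tau,0)$. For $i=1,2$, the edge $x_i-x_{i-1}$ has a polar angle $\psi_i\in(-\pi/2,\pi/2)$, and $\psi_1\ne\psi_2$. Put
\[
\delta_i=y_i-y_{i-1}=\frac{|x_i-x_{i-1}|\cos\psi_i}{\tau},\qquad
k_i=\frac{m_a(y_i)-m_a(y_{i-1})}{\delta_i}>0 .
\]
Write $\nabla m_a(y)=(A,B)/\tau$. Its inner products with the two edges and with $\nabla y$ give
\begin{equation}\label{eq:AB}
k_i=A+B\tan\psi_i,\qquad I(a,y)=A/\tau^2 .
\end{equation}
Solving for $A$, we find that if $0<\psi_1<\psi_2$, then
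\begin{equation}\label{eq:signI}
\sign I(a,y)=\sign\Bigl(\frac{\tan\psi_2}{\tan\psi_1}-\frac{k_2}{k_1}\Bigr).
\end{equation}

2) \textit{The case $\tau<\tau_*$.} Take $c,\psi,i,j$ satisfying \eqref{eq:thr}. Let $x_1$ be the obtuse vertex, with $|x_1-x_0|=l_i$ and $|x_2-x_1|=l_j$. Choose the axes, and thereby $\nabla y$, so that $\psi_1=\psi$ and $\psi_2=\psi+\gamma$. Put $y_1=a^{-1}+c$. By Lemma~\ref{lem:m}, $k_2/k_1\to K(c,\delta_1,\delta_2)$ as $a\to0$. By \eqref{eq:signI}, $I(a,y)<0$ for small $a$. By Lemma~\ref{lem:crit}, $S$ is not identifying.

3) \textit{The case $\tau\ge\tau_*$.} By Lemma~\ref{lem:crit}, it suffices to rule out $I(a,y)\le0$ with $|\nabla y|=1/\tau$. If two coordinates of $y$ coincide, then $m_a(y)$ is a positive multiple of $y$ plus a constant vector, and $I>0$. So we are in the setting of part 1).

If $I\le0$, then \eqref{eq:AB} shows that $B\tan\psi_i>0$ for both $i$. After reflecting the second axis if necessary, $\psi_1$ and $\psi_2$ are positive. Replacing $y$ by $-y$ and reversing both axes preserves $I$ and interchanges $\psi_1$ and $\psi_2$. Hence we may assume that $0<\psi_1<\psi_2$. The angle at $x_1$ equals $\pi-(\psi_2-\psi_1)$ and is obtuse. Therefore $\psi_2=\psi_1+\gamma$.

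Put $c=\omega_a(y_1)$. Since $|\omega_a'|<1$ and $v$ increases,
\[
v_a(y_1+t)<v(c+t),\qquad v_a(y_1-t)>v(c-t),\qquad t>0 .
\]
Averaging these inequalities and using \eqref{eq:signI}, we get
\[
\frac{\tan(\psi_1+\gamma)}{\tan\psi_1}\le\frac{k_2}{k_1}<K(c,\delta_1,\delta_2).
\]
This is \eqref{eq:thr}, which contradicts $\tau\ge\tau_*$.
\end{proof}

For example, take two unit sides that meet at $150^\circ$. For $c=0$, $\psi=\pi/6$, and $\tau=1/4$, the left-hand side of \eqref{eq:thr} is about $4.0$ and the right-hand side is $3$. So this design fails for all $0<\tau\le1/4$.

\begin{thm}\label{thm:simplex}
Let $d\ge2$, and let $S$ be the vertex set of a nondegenerate simplex in $\R^d$. If no dihedral angle of the simplex is obtuse, then $S$ is identifying for every $\tau\ge0$. Otherwise, $S$ fails to be identifying for all sufficiently small $\tau>0$.
\end{thm}

\begin{proof}
Let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates. The gradient $\nabla\lambda_i$ is an inner normal to the facet opposite $x_i$. Hence $w_{ij}=-\langle\nabla\lambda_i,\nabla\lambda_j\rangle$ has the sign of the cosine of the dihedral angle between facets $i$ and $j$. Since $\sum_i\nabla\lambda_i=0$,
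\[
\langle\nabla y,\nabla z\rangle=\sum_{i<j}w_{ij}(y_i-y_j)(z_i-z_j).
\]
This is the identity behind the discrete maximum principle for finite elements; see \cite{BKKS}.

\textit{Case 1. All $w_{ij}\ge0$.} Put $z=m_a(y)$. Since $m_a$ strictly increases, each term of the sum has the sign of $w_{ij}(y_i-y_j)^2$. The latter terms are nonnegative and add up to $|\nabla y|^2$. Thus $I(a,y)>0$ whenever $\nabla y\ne0$, and Lemma~\ref{lem:crit} applies.

\textit{Case 2. Some $w_{ij}<0$.} Project $S$ orthogonally onto the plane spanned by $\nabla\lambda_i$ and $\nabla\lambda_j$. The vertices other than $x_i$ and $x_j$ go to a single point. The image is the vertex set of a triangle whose angle at that point is the obtuse dihedral angle. For slopes $\beta$ in this plane, the model on $S$ coincides with the planar model on the triangle. By Theorem~\ref{thm:tri}, identifiability fails for all positive $\tau$ below the threshold $\tau_*$ of this triangle.
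\end{proof}

For an obtuse simplex with $d\ge3$, we do not know whether the values of $\tau$ at which identifiability fails form an interval. The next section shows that they form a bounded set.

\section{Identifiability when $\tau$ is large}

The \emph{width} of a bounded set is the least distance between two parallel hyperplanes that enclose it. For a bounded full-rank design of diameter $D$ and width $W$, put
\[
R(S)=\frac{D^2+4W^2}{8W}.
\]
This is the radius of a circular arc with chord $D$ and height $W$. Note that $R(S)\ge D/2$.

\begin{thm}\label{thm:width}
A bounded full-rank design $S$ is identifying whenever $\tau>\kappa R(S)$, with $\kappa$ given by \eqref{eq:const}. For each $d\ge2$, this statement becomes false if $\kappa$ is replaced by a smaller constant.
\end{thm}

\begin{proof}
1) \textit{Reduction to a plane curve.} Suppose that $\tau>0$ and $S$ is not identifying. Then \eqref{eq:F} holds with $y_i(x)=c_i+u_i^\top x/\tau$ and $|u_i|=1$. Both functions $F(y)\mp y$ have positive derivatives. If $u_2=\pm u_1$, then $F(y_1)\mp y_1$ is constant on $S$. Hence $y_1$ is constant on $S$, contrary to full rank.

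So $u_1$ and $u_2$ span a plane, in which $y_1,y_2$ are affine coordinates. The orthogonal projection of $S$ onto this plane lies on the curve $C=\{y_2=F(y_1)\}$. Along $C$, both $y_2-y_1$ and $y_2+y_1$ have positive derivatives with respect to $y_1$. Their gradients are orthogonal because $|u_1|=|u_2|$. Hence all forward tangent vectors of $C$ lie in one open right angle.

2) \textit{The curvature of $C$.} Let $\alpha$ be the angle between $u_1$ and $u_2$. Put $k=F'(y_1)>1$ and $n=|ku_1-u_2|$. The gradient of $F(y_1)-y_2$ has length $n/\tau$, and its Hessian is $F''u_1u_1^\top/\tau^2$. The unit tangent $T$ satisfies $|u_1^\top T|=\sin\alpha/n$. Also,
\[
k\sin^2\alpha\le2k(1-\cos\alpha)=n^2-(k-1)^2 .
\]
By Lemma~\ref{lem:F}, with $t=(k-1)/n\in(0,1)$, the curvature equals
\[
\frac{|F''|\sin^2\alpha}{\tau n^3}\le\frac{\rho\,(k-1)\,k\sin^2\alpha}{\tau n^3}\le\frac\rho\tau\,t(1-t^2)\le\frac\kappa\tau .
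\]

3) \textit{The width of $S$.} Put $r=\tau/\kappa$ and suppose that $r>R(S)$. Then $r>D/2$. The closure of the projection of $S$ has a first and a last point on $C$, at a distance $\ell\in(0,D]$ from each other. By part 1), the arc between them is the graph, over its chord, of a smooth function $h$ on $[0,\ell]$ with $h(0)=h(\ell)=0$. By part 2),
\[
\Bigl|\Bigl(\frac{h'}{\sqrt{1+h'^2}}\Bigr)'\Bigr|\le\frac1r .
\]
Let $g(t)=r-\sqrt{r^2-t^2}$. If $h'(t_0)=0$, then integration gives $|h(t)-h(t_0)|\le g(|t-t_0|)$ for $|t-t_0|<r$. Hence $|h|\le g(\ell'/2)$ on any interval of length $\ell'$ at whose ends $h$ vanishes.

If $h$ takes both signs, split $[0,\ell]$ at a zero between a maximum point and a minimum point. Since $g$ is convex and $g(0)=0$, it is superadditive. So in every case
\[
W\le\max h-\min h\le g(\ell/2)\le r-\sqrt{r^2-D^2/4}.
\]
This rearranges to $r\le R(S)$, a contradiction.

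4) \textit{Sharpness.} Fix $\tau\in(0,\kappa)$. Let $S_\gamma$ be the vertex set of the triangle with obtuse angle $\pi-\gamma$ and $l_1=l_2=l=2\sin(\gamma/2)$. Here $D=2l\cos(\gamma/2)$ and $W=l\sin(\gamma/2)$, so $R(S_\gamma)=1$. In \eqref{eq:thr}, let $c$ maximize $v'/v$ and let $\sin\psi=1/\sqrt3$. As $\gamma\to0$, the logarithms of the two sides of \eqref{eq:thr} are
\[
\frac{\rho\gamma\cos\psi}{\tau}+O(\gamma^2)\qquad\text{and}\qquad\frac{\gamma}{\sin\psi\cos\psi}+O(\gamma^2).
\]
Since $\rho\sin\psi\cos^2\psi=\kappa>\tau$, inequality \eqref{eq:thr} holds for small $\gamma$. By Theorem~\ref{thm:tri}, $S_\gamma$ is then not identifying.

For $d>2$, take $S_\gamma\times\{0,W\}^{d-2}$. This design is not identifying either, as the slopes in the first coordinate plane show. Its width is $W$ and its squared diameter is $D^2+(d-2)W^2$. So it has $R=1+(d-2)W/8$, which tends to $1$ as $\gamma\to0$.
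\end{proof}

\section{Identifiability when the design is factorial}\label{sec:fact}

In this section $\Sigma$ is an arbitrary known positive definite matrix, and $|\beta|^2$ in \eqref{eq:ay} is replaced by $\beta^\top\Sigma\beta$. The gradient $b$ of $y(x)$ now satisfies $b^\top\Sigma b=\tau^{-2}$.

\begin{thm}\label{thm:fact}
Let $d\ge2$ and $S=\{-1,1\}^d$. If
\begin{equation}\label{eq:dom}
|\Sigma_{jk}|\le\min(\Sigma_{jj},\Sigma_{kk})\quad\text{for all } j\ne k,
\end{equation}
then $S$ is identifying for every $\tau\ge0$. Otherwise, $S$ fails to be identifying for all sufficiently small $\tau>0$.
\end{thm}

\begin{proof}
Permutations and sign changes of the coordinates preserve both $S$ and condition \eqref{eq:dom}. Put $u=(1,0,\dots,0)^\top$ and $w=(1,1,0,\dots,0)^\top$.

1) \textit{Condition \eqref{eq:dom} holds.} Let $\tau>0$. Suppose that \eqref{eq:F} holds with $y_1=c+b^\top x$ and $y_2=\tilde c+\tilde b^\top x$. Then
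\begin{equation}\label{eq:orth}
(\tilde b-b)^\top\Sigma(\tilde b+b)=\tau^{-2}-\tau^{-2}=0 .
\end{equation}
If $b$ has only one nonzero coordinate, then $F'>1$ gives $\tilde b=kb$ with $k>1$, contrary to \eqref{eq:orth}. So we may assume that $b_1\ge b_2>0$.

Fix $x_3,\dots,x_d\in\{-1,1\}$ and put $\eta=c+\sum_{j\ge3}b_jx_j$. The mixed difference of $y_2$ in $x_1$ and $x_2$ vanishes. Since $F''$ is odd, this means that
\[
0=\int_{-b_1}^{b_1}\!\int_{-b_2}^{b_2}F''(\eta+s+t)\,\der s\,\der t=\int_0^\infty F''(t)\bigl(H(t-\eta)-H(t+\eta)\bigr)\der t ,
\]
where $H=\mathbf 1_{[-b_1,b_1]}*\mathbf 1_{[-b_2,b_2]}$. The function $H$ is even, nonincreasing in $|t|$, and compactly supported. As $F''>0$ on $(0,\infty)$, the last integral has the sign of $\eta$. So $\eta=0$ for every choice of $x_3,\dots,x_d$, and hence $c=b_3=\dots=b_d=0$.

Now $y_2=F(y_1)$ is odd on $S$ and depends only on $x_1$ and $x_2$. Therefore $\tilde c=\tilde b_3=\dots=\tilde b_d=0$ and $\tilde b_1\pm\tilde b_2=F(b_1\pm b_2)$. The functions $F(y)-y$ and $F(y)+y$ are odd and strictly increasing. So each of the vectors $z=\tilde b-b$ and $z=\tilde b+b$ satisfies $z_1+z_2>z_1-z_2\ge0$. Thus $z=(z_1-z_2)u+z_2w$, with the first coefficient nonnegative and the second positive. Since $u^\top\Sigma w=\Sigma_{11}+\Sigma_{12}\ge0$, the left-hand side of \eqref{eq:orth} is positive, a contradiction.

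2) \textit{Condition \eqref{eq:dom} fails.} We may assume that $u^\top\Sigma w<0$. For $0<p_-<p_+<1$, put
\[
y_\pm(a)=G_a^{-1}(p_\pm),\qquad b(a)=y_-(a)\,u+\frac{y_+(a)-y_-(a)}2\,w,\qquad J(a)=b(a)^\top\Sigma b(a).
\]
On $S$, the probabilities $G_a(b(a)^\top x)$ take the values $p_\pm$ and $1-p_\pm$ and do not depend on $a$. Each root of $J(a)=\tau^{-2}$ gives a parameter value with these probabilities, and $J(a)\to\infty$ as $a\to\infty$. As in Lemma~\ref{lem:crit}, it suffices to find a root at which $J'<0$.

Since $m(c)\to0$ as $c\to-\infty$, we can fix $c<0$ such that the vector
\[
z=m(c)\,u+\frac{m(0)-m(c)}2\,w
\]
satisfies $u^\top\Sigma z<0$. Given $a_0>0$, choose $p_\pm$ so that $y_+(a_0)=a_0^{-1}$ and $y_-(a_0)=a_0^{-1}+c$. By Lemma~\ref{lem:m}, $a_0b(a_0)\to u$ and $a_0b'(a_0)\to z$ as $a_0\to0$. Hence $J'(a_0)<0$ for all small $a_0$, and identifiability fails at $\tau=J(a_0)^{-1/2}$. This number depends continuously on $a_0$ and tends to $0$ with $a_0$. So it takes all sufficiently small positive values.
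\end{proof}

\appendix

\section{Linear independence of the quantile functions}\label{app:indep}

\begin{lemma}\label{lem:indep}
Let $\mu(\cdot,s)$ be the inverse of $L_0(\cdot,s)$. For distinct positive $s_1,\dots,s_k$, the functions $1,\mu(\cdot,s_1),\dots,\mu(\cdot,s_k)$ are linearly independent on $(0,1)$.
\end{lemma}

\begin{proof}
For all real $t$, the function $\e^t/(1+\e^t)$ differs from $\sum_{n=1}^M(-1)^{n-1}\e^{nt}$ by at most $\e^{(M+1)t}$. Substitute $t=x+\sqrt s\,Z$ and take expectations. With $z=\e^{x+s/2}$ and $q=\e^s>1$, we obtain the asymptotic expansion
\[
L_0(x,s)\sim zA(z),\qquad A(z)=\sum_{n\ge0}(-1)^nq^{n(n+1)/2}z^n,\qquad z\to0 .
\]
The inverse function has the formally inverse expansion. By the Lagrange inversion formula,
\[
\mu(p,s)\sim\ln p-\frac s2+\sum_{n\ge1}c_n(q)p^n\quad(p\to0),\qquad c_n(q)=\frac1n\,[z^n]A(z)^{-n}.
\]
Expanding in powers of $A-1$, we get
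\[
c_n(q)=\sum_{j=1}^n\frac{(-1)^{n+j}}n\binom{n+j-1}{j}\sum_{\substack{n_1+\dots+n_j=n\\ n_i\ge1}}q^{\sum_i n_i(n_i+1)/2}.
\]
The term with $j=1$ is $(-1)^{n+1}q^{n(n+1)/2}$. For $j\ge2$, both $\frac1n\binom{n+j-1}j$ and the number of inner summands are at most $n^{j-1}$. The exponent of $q$ falls short of $n(n+1)/2$ by $\frac12\sum_in_i(n-n_i)\ge n(j-1)/2$. So the ratio of the $j$th term to the first is at most $(n^2q^{-n/2})^{j-1}$ in absolute value. Hence
\[
c_n(q)=(-1)^{n+1}q^{n(n+1)/2}\bigl(1+o(1)\bigr),\qquad n\to\infty .
\]
An identity $\lambda_0+\sum_i\lambda_i\mu(p,s_i)=0$ implies that $\sum_i\lambda_ic_n(\e^{s_i})=0$ for all $n\ge1$. If some $\lambda_i$ with $i\ge1$ were nonzero, the one with the largest $s_i$ would dominate this sum. So all the coefficients vanish.
\end{proof}

\section{The third-moment inequality}\label{app:key}

\begin{lemma}\label{lem:key}
Let $T$ have the density $f(t)=\exp(-t^2/2-V(t))$ on $\R$, where $V$ is smooth and strictly convex and $V'$ is bounded. Then the variance of $T$ equals $v(c)$ for a unique $c\in\R$, and
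\[
\bigl|\ME(T-\ME T)^3\bigr|<v'(c).
\]
\end{lemma}

\begin{proof}
Integration by parts gives $\operatorname{Cov}(T,\,T+V'(T))=1$. Since $V'$ strictly increases, $\operatorname{Cov}(T,V'(T))>0$. So the variance lies in $(0,1)$, and this defines $c$.

Let $\tilde f$ be the translate of the truncated normal density $f_c$ that has the same mean as $f$. It is supported on a half-line $(t_0,\infty)$. The difference $\tilde f-f$ is orthogonal to all polynomials of degree at most two. Therefore it changes sign at least three times, since otherwise some such polynomial would have the same sign as $\tilde f-f$ almost everywhere.

To the left of $t_0$, the difference is negative. To the right of $t_0$, the function $\ln(\tilde f/f)$ is the sum of $V$ and an affine function. It is strictly convex and so has at most two zeros. Hence $\tilde f-f$ changes sign exactly three times, at points $t_0<t_1<t_2$, with signs $-,+,-,+$. It follows that
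\[
0<\int_\R(t-t_0)(t-t_1)(t-t_2)\bigl(\tilde f(t)-f(t)\bigr)\der t=v'(c)-\ME(T-\ME T)^3 .
\]
The same argument applied to $-T$ gives the lower bound.
\end{proof}

The bound is sharp even within the family \eqref{eq:post}. By the dominated convergence argument in part 1) of Lemma~\ref{lem:m}, all moments of $f_{a,\,a^{-1}+c}$ tend to those of $f_c$ as $a\to0$.

\end{document}
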